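\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rent}{\mathrm{Rent}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\RFB}{\mathcal{R}^{\mathrm{FB}}_{n,m}}
\newcommand{\RSB}{\mathcal{R}^{\mathrm{SB}}_{n,m}}

\begin{document}

\title{On the Power of Entry Fees in Prior-Independent Mechanism Design:\\
Tight Regret Bounds for I.I.D.\ Additive Buyers and Independent Items}
\author{Claude}
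\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller offers $m$ items to $n\ge2$ additive buyers. All values are independent and lie in $[0,1]$. The buyers' values for an item share a distribution, which is arbitrary, varies by item, and is unknown to the seller. She chooses a dominant-strategy, ex-post individually rational mechanism to minimize worst-case regret. The benchmark is either the full surplus (first best) or the optimal revenue when the distributions are known (second best). For one item, Anunrojwong, Balseiro and Besbes showed that the first-best minimax regret tends to about $0.28$ as $n$ grows, and they left the second-best problem open.

We determine the minimax regret up to absolute constant factors, for all $n\ge2$ and $m\ge1$ and for both benchmarks. Its order is
\[
n4^{-n}m+\min\Big\{m,\sqrt{nm\ln(2+m/n)}\Big\}.
\]
As $n\to\infty$ we also find the leading constants. Under both benchmarks the minimax regret is asymptotic to $\sqrt{nm\ln(m/n)/e}$ when $n\ll m\ll16^n$, and to $n4^{1-n}m$ when $m\gg16^n$. With enough items, each additional buyer therefore divides the regret by nearly four. One mechanism attains both expressions: \emph{second-price auctions with entry fees}, where each fee is computed from the rivals' bids using the coefficients of a Chebyshev polynomial. Finally, we keep the items independent and let the buyers' values be dependent. In the many-item limit, up to factors polynomial in $n$, the regret per item is $4^{-n}$ for mixtures of i.i.d.\ distributions and $2^{-n}$ for exchangeable and affiliated ones. With one item, these two classes have the same first-best minimax regret.

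\medskip\noindent
\textbf{Keywords}: prior-independent, robust mechanism design, minimax regret, multi-item auctions, entry fees, Chebyshev polynomials.
\end{abstract}

\section{Introduction}

How far can competition among buyers make up for a seller's ignorance of demand? Optimal auction theory \citep{Myerson81} assumes that the distribution of values is known, and a large literature following \citet{Wilson87} looks for mechanisms that do without it. \citet{ABB22} give an exact answer for one item and $n$ buyers with i.i.d.\ values in $[0,1]$. A second-price auction with a random reserve minimizes the worst-case gap between surplus and revenue. This gap, $R_n^*$, falls from $1/e\approx0.368$ with one buyer only to $R_\infty^*\approx0.281$ with infinitely many. In that model, competition does little.

Many sellers offer a large number of items to the same buyers. We study the standard model of such markets, in which buyers are additive and values are independent across items. We impose no regularity, and the items need not resemble one another. The seller can run a separate auction for each item, at a regret of $mR_n^*$. We ask how much better she can do.

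A seller who knows the distributions can do much better. She runs second-price auctions and charges each buyer an entry fee slightly below his expected utility from them. By the law of large numbers, she collects nearly all the surplus. A seller who does not know the distributions must infer each buyer's fee from the other buyers' bids, and she is one observation short. A buyer's expected utility from an item is a statistic of $n$ draws, and his rivals supply only $n-1$. Adding items does not remove this obstacle, because each new item has a new distribution. The usual remedy sets one buyer aside as a sample, which can cost order $1/n$ per item.

We show that the true cost of the missing observation is about $n4^{1-n}$ per item, and we give a simple auction that pays no more.

\subsection{Summary of Main Contributions}

\paragraph{The case of i.i.d.\ buyers.}
Theorem~\ref{thm:main} gives the minimax regret up to absolute constants for every $n\ge2$ and $m\ge1$. It also gives the leading constant, as $n\to\infty$, in the three regimes of Table~\ref{tab:regimes}. The lower bounds apply to all dominant-strategy, ex-post individually rational mechanisms, including those with lotteries, bundling and subsidies.

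\begin{table}[h!]
\centering
\begin{tabular}{|c||c|c|c|}
\hline
items & minimax regret & benchmark & attained by second-price auctions with\\
\hline
$m\ll n$ & $R_\infty^*\,m$ & first best & random reserves\\
$n\ll m\ll16^n$ & $\sqrt{nm\ln(m/n)/e}$ & both & Chebyshev entry fees\\
$m\gg16^n$ & $n4^{1-n}\,m$ & both & Chebyshev entry fees\\
\hline
\end{tabular}
\caption{Minimax regret for i.i.d.\ buyers and independent items, up to a factor $1+o(1)$ as $n\to\infty$.}
\label{tab:regimes}
\end{table}

Our \emph{Chebyshev auction} bases each buyer's fee on a fixed linear combination of his rivals' ordered bids. As $m\to\infty$, its worst-case regret per item is below $0.02$ with five buyers and below $0.00004$ with ten. For separate auctions the corresponding first-best values are $0.298$ and $0.290$. Among mechanisms whose efficiency loss per item vanishes, its limiting regret is exactly optimal for every $n\ge2$ (Theorem~\ref{thm:fixed}).

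\paragraph{The second-best benchmark.}
\citet{ABB22} pose the problem of regret against the optimal revenue of a seller who knows the distribution. They note that it requires Nature to randomize over distributions. Our lower bounds are built from such randomizations, and they are sharp for this benchmark in the last two rows of Table~\ref{tab:regimes}. When $m=O(n)$, and in particular for one item, we obtain only the order of the second-best regret.

\paragraph{The case of dependent buyers.}
With one item, the i.i.d., mixture and affiliated classes have the same first-best minimax regret, and the exchangeable class is as hard as the class of all distributions. With many independent items the grouping changes (Theorem~\ref{thm:dep}). Up to polynomial factors, the regret per item is $4^{-n}$ for i.i.d.\ values and their mixtures, and $2^{-n}$ for the affiliated and exchangeable classes. It is exactly $1/e$ for arbitrary distributions.

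\paragraph{General insights.}
The best approximation ratio in the many-item limit, allowing an additive $o(m)$ term, is $1-(1+o(1))n4^{1-n}$ (Proposition~\ref{prop:ratio}). The minimax regret is also not monotone in competition. For a given large $m$, its order is smallest at about $\log_{16}m$ buyers.

\subsection{Related Work}

The closest paper is \citet{ABB22}, which extends the single-buyer analysis of \citet{BS08}. We take its objective and its five distribution classes. \citet{ABB23} add a lower bound on values. \citet{A26} treats identical units and unit-demand buyers, and \citet{BCTYZ26} compare the revenue guarantees of dominant-strategy and Bayesian mechanisms. Types in these papers are one-dimensional. With several items and arbitrary correlation, separate sale is robustly optimal \citep{Carroll17,KKR24,Zhang22}. Independence across items reverses that conclusion.

That bundling many goods extracts almost all surplus under a known prior is due to \citet{Armstrong99} and \citet{BB99}. \citet{FII24} find a loss of the form $\sqrt{(\ln k)/k}$, and the asymptotic optimality of bundling, for a seller with $k$ signals about one buyer. Our middle regime reflects the same moderate-deviation trade-off. Second-price auctions with entry fees appear in \citet{Yao15} and \citet{CDW16}. For regular distributions, \citet{GK16} obtain a prior-independent constant-factor approximation by using one buyer as a sample. Building on that idea, \citet{CS21} approach the optimal revenue after multiplying the number of buyers by a constant. \citet{FFR18} show that separate sale is nearly Bayesian optimal when $m\ll n$, which is the effect behind our first regime. We know of no earlier prior-independent guarantee in this model whose loss is exponentially small in $n$.

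Several of our tools have a history. Pairing polynomial approximation with moment-matched priors is a standard method in statistics \citep{LNS99,WY19}, and our fee resembles smoothed estimators of the number of unseen species \citep{OSW16}. The number $4^{1-n}$ is the classical maximal range of the $n$th moment on $[0,1]$ given the lower moments \citep{KS53}. Alternating sums over the vertices of a cube are used by \citet{Walker80} to show that efficient mechanisms cannot balance the budget. Our fee for exchangeable values is a counterpart of the rebates of \citet{GC09} and \citet{Moulin09}.

A lower bound for estimation is not enough for our problem. The seller can distort the allocation to make a buyer reveal what his rivals' bids do not. Lemma~\ref{lem:cube} shows that she gains very little from this, even at the exponentially small scale in question.

\section{Problem Formulation}

There are $n\ge2$ buyers and $m\ge1$ items. Buyer $i$ has value $v_{ij}\in[0,1]$ for item $j$ and values bundles additively. His type $\bv_i$ is a row of the matrix $\bv$. Column $j$ lists all values for item $j$. We write $\delta_z$ for a point mass, $z^+=\max\{z,0\}$, and
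\[
\kappa_n=(1-1/n)^{n-1}\in(1/e,1/2].
\]

\paragraph{Seller's problem.}
A mechanism $M$ consists of Borel allocation probabilities $x_{ij}(\bv)\ge0$ and expected payments $p_i(\bv)\in\mathbb R$. Let $u_i(\bv)=\sum_jv_{ij}x_{ij}(\bv)-p_i(\bv)$. The class $\mathcal M$ contains the mechanisms that satisfy, for all $i,j,\bv,\hat\bv_i$,
\begin{align}
u_i(\bv)&\ge0,\tag{IR}\\
u_i(\bv)&\ge\textstyle\sum_jv_{ij}x_{ij}(\hat\bv_i,\bv_{-i})-p_i(\hat\bv_i,\bv_{-i}),\tag{IC}\\
\textstyle\sum_ix_{ij}(\bv)&\le1.\tag{AC}
\end{align}
For a distribution $\bF$ of $\bv$, define
\[
\Rev(M,\bF)=\E\sum_ip_i(\bv),\qquad W(\bF)=\E\sum_j\max_iv_{ij},\qquad \OPT(\bF)=\sup_{M\in\mathcal M}\Rev(M,\bF).
\]
The first-best and second-best minimax regrets over a class $\cF$ are
\[
\RFB(\cF)=\inf_{M\in\mathcal M}\sup_{\bF\in\cF}\big[W(\bF)-\Rev(M,\bF)\big],\qquad
\RSB(\cF)=\inf_{M\in\mathcal M}\sup_{\bF\in\cF}\big[\OPT(\bF)-\Rev(M,\bF)\big].
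\]
With $\Gamma_{n,m}(\cF)=\sup_{\bF\in\cF}[W(\bF)-\OPT(\bF)]$, we have
\begin{equation}\label{eq:sandwich}
\RFB(\cF)-\Gamma_{n,m}(\cF)\le\RSB(\cF)\le\RFB(\cF).
\end{equation}

\paragraph{Admissible distributions.}
The columns of $\bv$ are always independent, and they may have different laws. In $\cF_{\rm iid}$, column $j$ consists of $n$ independent draws from an arbitrary distribution $F_j$ on $[0,1]$. We mean this class when none is named. Section~\ref{sec:dep} considers four larger classes.

\paragraph{Two identities.}
Let $\ell_j(\bv)=\max_iv_{ij}-\sum_iv_{ij}x_{ij}(\bv)\ge0$ be the surplus lost on item $j$. First-best regret is the sum of two nonnegative terms:
\begin{equation}\label{eq:split}
W-\Rev=\Rent+\Loss,\qquad \Rent=\E\sum_iu_i,\qquad \Loss=\E\sum_j\ell_j.
\end{equation}
By (IC), $u_i$ is convex in $\bv_i$ with subgradient $(x_{ij})_j$. Holding every entry except $v_{ij}$ fixed, we therefore have
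\begin{equation}\label{eq:env}
u_i(v_{ij}=z)-u_i(v_{ij}=0)=\int_0^zx_{ij}(v_{ij}=t)\,dt.
\end{equation}
Adding $u_i(\mathbf 0,\bv_{-i})$ to $p_i$ preserves the constraints and the allocation, and it does not lower revenue. So we may assume $0\le u_i\le m$.

\subsection{Problem Formulation Discussion}

\paragraph{Benchmark.}
The optimal revenue of Bayesian incentive compatible, interim individually rational mechanisms lies between $\OPT$ and $W$. Every result that we state for both benchmarks also holds for this one.

\paragraph{Independence across items.}
Some assumption of this kind is needed. If each buyer could have a single value for all items, the market would reduce to one divisible item. The first-best regret would then be at least $mR_n^*$.

\paragraph{Single-item results that we use.}
\citet[Theorem 1, its proof, and Corollary 2]{ABB22} show the following. A second-price auction with a suitable random reserve has first-best regret at most $R_n^*$ under every i.i.d.\ distribution on $[0,1]$. There is $r_n\in(0,1/n)$ such that, under the i.i.d.\ distribution with $\Pr(v_i>z)=\min\{1,r_n/z\}$ for $z<1$,
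\begin{equation}\label{eq:abb}
R_n^*=\E\max_iv_i-\big(1-(1-r_n)^n\big).
\end{equation}
Moreover $R_n^*\to R_\infty^*\approx0.2815$. For arbitrary joint distributions, a random reserve guarantees regret at most $1/e$ \citep[Section 4.3]{ABB22}; see also \citet{KKR24}.

\section{Analysis of Minimax Regret for I.I.D.\ Buyers}

Let $s_{ij}=(v_{ij}-\max_{k\ne i}v_{kj})^+$ be buyer $i$'s utility in a second-price auction for item $j$.

\begin{definition}[Entry-fee auction]
Let $f_{ij}$ be a symmetric function, the same for every $i$, of the other buyers' bids on item $j$. Let $d\ge0$. Each item is tentatively assigned to a highest bidder at the highest competing bid, with ties broken uniformly. Buyer $i$'s fee is $(\sum_jf_{ij}-d)^+$. If $\sum_js_{ij}$ is at least the fee, he receives his items and pays their prices plus the fee. Otherwise he is rejected: he pays nothing, and his items stay unsold.
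\end{definition}

A buyer's report affects neither his prices nor his fee. Truthful bidding gives him the largest utility available at those terms, and this utility is nonnegative. Hence the auction belongs to $\mathcal M$.

Let $K_{ij}(t)$ be the number of rivals of $i$ who bid more than $t$ on item $j$. Weights $a_0,\dots,a_{n-1}$ define the terms
\begin{equation}\label{eq:fee}
f_{ij}=\int_0^1a_{K_{ij}(t)}\,dt.
\end{equation}

\begin{definition}[Chebyshev auction]
Let $m\ge n$ and $w_l=2^{1-2n}\binom{2n}{2l}$ for $0\le l\le n$. The Chebyshev auction is the entry-fee auction with terms \eqref{eq:fee}, weights
\[
a_0=0,\qquad a_k=\frac{(-1)^{k-1}}{\binom{n-1}{k}}\sum_{l>k}w_l-w_0\quad(1\le k\le n-1),
\]
and discount
\[
d=\Big(\sqrt{\frac{\kappa_n}{n}}+\frac1{n-1}\Big)\sqrt{m\ln(m/n)}+\frac{2\ln(m/n)}{3(n-1)}.
\]
\end{definition}

For example, with three buyers, rival bids $y_1\ge y_2$ on an item contribute $(7y_1-9y_2)/32$ to the fee. To state the main result, put
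\[
A_{n,m}=n4^{1-n}m,\qquad B_{n,m}=\min\Big\{m,\sqrt{nm\ln(2+m/n)}\Big\}.
\]
The symbol $\sim$ means that a ratio tends to one.

\begin{theorem}[Minimax regret and asymptotically optimal mechanisms]\label{thm:main}
Consider the class $\cF_{\rm iid}$. There is an absolute constant $c>0$ such that, for all $n\ge2$ and $m\ge1$,
\[
c\,(A_{n,m}+B_{n,m})\le\RSB\le\RFB\le A_{n,m}+7B_{n,m}.
\]
Moreover, the following hold along any sequence of markets with $n\to\infty$.
\begin{enumerate}
\item[(i)] If $m/n\to0$, then $\RFB\sim R_\infty^*\,m$.
\item[(ii)] If $m/n\to\infty$ and $m/16^n\to0$, then $\RFB\sim\RSB\sim\sqrt{nm\ln(m/n)/e}$.
\item[(iii)] If $m/16^n\to\infty$, then $\RFB\sim\RSB\sim n4^{1-n}m$.
\end{enumerate}
Separate second-price auctions with random reserves attain (i). The Chebyshev auction attains (ii) and (iii).
\end{theorem}

The next theorem holds $n$ fixed. We call a sequence of mechanisms indexed by $m$ \emph{asymptotically efficient} if $\sup_{\bF\in\cF_{\rm iid}}\Loss=o(m)$.

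\begin{theorem}[A fixed number of buyers]\label{thm:fixed}
Fix $n\ge2$ and consider $\cF_{\rm iid}$. As $m\to\infty$, $\RFB/m$ and $\RSB/m$ have a common limit $\rho_n>0$, and
\[
\big(1-7n^{3/2}2^{-n/2}\big)\,n4^{1-n}\le\rho_n\le n4^{1-n}.
\]
Among asymptotically efficient sequences, the smallest limiting worst-case regret per item is exactly $n4^{1-n}$ under either benchmark. The Chebyshev auction attains it.
\end{theorem}

\subsection{Key Ideas for the Proof of Theorem~\ref{thm:main}}

Write $q_j(t)=1-F_j(t)$. Under $\cF_{\rm iid}$,
\begin{equation}\label{eq:means}
\E s_{ij}=\int_0^1q_j(t)(1-q_j(t))^{n-1}dt\le\frac{\kappa_n}{n},\qquad
\E f_{ij}=\int_0^1P_a(q_j(t))\,dt,
\end{equation}
where $P_a(q)=\sum_ka_k\binom{n-1}{k}q^k(1-q)^{n-1-k}$. By choosing the weights, the seller can make $P_a$ any polynomial of degree at most $n-1$. She wants it to lie just below $q(1-q)^{n-1}$, which has degree $n$. Chebyshev's polynomial gives a gap of at most $4^{1-n}$, and this accounts for $A_{n,m}$. The discount protects against the fluctuations of a buyer's utility, and this accounts for $B_{n,m}$.

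For the lower bound, Nature draws each item's distribution at random. She has two ways of doing so that look identical to any $n-1$ buyers but give different utilities in an efficient auction. The seller must then either leave the difference to the buyers or distort the allocation. If all values were $0$ or $1$, distortion would be free, because the price $1$ would extract everything. Nature therefore adds a little mass at intermediate values. She spreads it over many scales near $0$ and $1$, so that the cost of a distortion is linear in its size.

\subsection{Regret of Second-Price Auctions with Entry Fees}

\begin{proposition}\label{prop:fee}
Let $m\ge n$, and let the columns be independent and each exchangeable. Suppose that, for all $i$ and $j$,
\[
|f_{ij}|\le\alpha,\qquad \beta_j:=\E[s_{ij}-f_{ij}]\in[0,\alpha],\qquad \E s_{ij}\le\kappa/n.
\]
Put $\sigma=\sqrt m\,(\sqrt{\kappa/n}+\alpha)$ and $L=\ln(m/n)$. The entry-fee auction with $d=\sigma\sqrt L+2\alpha L/3$ satisfies
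\[
\Rent\le n\sum_j\beta_j+n(d+\sigma/2),\qquad \Loss\le2\sqrt{nm}.
\]
\end{proposition}

\begin{proof}
Fix $i$ and let $Z=\sum_j(s_{ij}-f_{ij})$. The summands are independent. Since $s_{ij}^2\le s_{ij}$, each has $L^2$ norm at most $\sqrt{\kappa/n}+\alpha$. Hence $\operatorname{Var}Z\le\sigma^2$. As $\E Z=\sum_j\beta_j\ge0$,
\[
u_i\le(Z+d)^+\le\E Z+d+(Z-\E Z)^+.
\]
The last term has mean at most $\sigma/2$, which gives the bound on $\Rent$.

We use Bernstein's inequality \citep[Chapter 2]{BLM13}. If independent centered variables are at most $b$ and have total variance at most $\sigma^2$, their sum exceeds $\sigma\sqrt{2y}+2by/3$ with probability at most $e^{-y}$. Rejection of buyer $i$ implies $\E Z-Z>d$, and each summand of $\E Z-Z$ is at most $2\alpha$. Taking $y=L/2$ shows that rejection has probability at most $\sqrt{n/m}$.

Let $V$ be the value of $i$'s tentative items, averaged over tie-breaking. It is a sum of independent variables in $[0,1]$, each with mean at most $1/n$ by exchangeability. So its mean and variance are at most $m/n$, and
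\[
\E[V\,\1(i\text{ is rejected})]\le\frac mn\sqrt{\frac nm}+\E|V-\E V|\le2\sqrt{m/n}.
\]
Summing over $i$ bounds $\Loss$.
\end{proof}

\begin{lemma}\label{lem:cheb}
The weights of the Chebyshev auction satisfy $|a_k|\le1/(n-1)$. For $q=\sin^2\theta$,
\begin{equation}\label{eq:cheb}
q(1-q)^{n-1}-P_a(q)=4^{1-n}\sin^2(n\theta).
\end{equation}
\end{lemma}

\begin{proof}
Let $e_k=\binom{n-1}{k}(a_k+w_0)$, with $e_{-1}=e_n=0$. Then $e_0=w_0$ and $e_k=(-1)^{k-1}\sum_{l>k}w_l$ for $1\le k\le n$. Because $\sum_lw_l=1$,
\[
e_{k-1}+e_k=\1(k=1)+(-1)^kw_k\qquad(0\le k\le n).
\]
Multiplying $P_a(q)+w_0=\sum_ke_kq^k(1-q)^{n-1-k}$ by $q+(1-q)$ gives
\[
P_a(q)+w_0=q(1-q)^{n-1}+w_0\sum_{k=0}^n(-1)^k\binom{2n}{2k}q^k(1-q)^{n-k}.
\]
By de Moivre's formula the last sum is $\cos2n\theta$. Since $2w_0=4^{1-n}$, this proves \eqref{eq:cheb}.

For $1\le k\le n-2$ we have $|a_k|\le(1-w_1)/(n-1)+w_0\le1/(n-1)$, because $w_1\ge(n-1)w_0$. Finally, $|a_{n-1}|\le2w_0\le1/(n-1)$.
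\end{proof}

\begin{corollary}\label{cor:upper}
Let $m\ge n$ and
\[
\bar B_{n,m}=C_n\sqrt{nm\ln(m/n)}+4\sqrt{nm},\qquad C_n=\sqrt{\kappa_n}+\frac{\sqrt n}{n-1}.
\]
On $\cF_{\rm iid}$, the Chebyshev auction has first-best regret at most $A_{n,m}+\bar B_{n,m}$ and $\Loss\le2\sqrt{nm}$. Also $\Gamma_{n,m}\le\bar B_{n,m}$.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:fee} with $\alpha=1/(n-1)$ and $\kappa=\kappa_n$. By \eqref{eq:means} and \eqref{eq:cheb}, $0\le\beta_j\le4^{1-n}\le\alpha$. We have $n\sigma=C_n\sqrt{nm}$ with $C_n<2.2$, and
\[
2n\alpha L/3\le4L/3\le\sqrt{m/n}\le\sqrt{nm}/2.
\]
The regret bound follows from \eqref{eq:split}. A seller who knows $\bF$ can use the constants $f_{ij}=\E s_{ij}$, for which $\beta_j=0$. This bounds $\Gamma_{n,m}$.
\end{proof}

\subsection{Rents That No Mechanism Can Remove}

For $\bb\in\{0,1\}^n$, let $|\bb|$ be its number of ones. Define the signed measure
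\[
\chi=\sum_{\bb\in\{0,1\}^n}(-1)^{|\bb|-1}\delta_{\bb}.
\]
Adding a multiple of $\chi$ to the law of a column does not change the joint law of any $n-1$ entries. For a buyer $i$ and $\by\in\{0,1\}^{n-1}$, the \emph{edge} $(i,\by)$ is the set of columns in which $i$ has a value $z\in(0,1)$ and his rivals have values $\by$. Distinct edges are disjoint.

\begin{lemma}\label{lem:cube}
Let $D,\gamma>0$ and $\eta\in(0,1/2)$. Suppose that $\pi_t=\pi_0+tD\chi$ is a probability measure on $[0,1]^n$ for every $t\in[0,1]$. Suppose also that, on every edge, $\pi_0$ dominates the measure $\gamma\,dz/(z(1-z))$ restricted to $[\eta,1-\eta]$. For $M\in\mathcal M$, let $\Rent(t)$ and $\Loss(t)$ be evaluated with independent columns of law $\pi_t$. Then
\[
\Rent(1)+\frac D\gamma\,\sup_{t\in[0,1]}\Loss(t)\ge nmD\,(1-2^n\eta).
\]
\end{lemma}

\begin{proof}
Fix $t$. Let $\bar u_{ij}(z,\by)$ and $\bar x_{ij}(z,\by)$ be the expectations of $u_i$ and $x_{ij}$ when column $j$ gives value $z$ to buyer $i$ and values $\by$ to his rivals, and the other columns are drawn from $\pi_t$. The function $\Rent(t)$ is a polynomial. Differentiating one column at a time and using \eqref{eq:env},
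\[
\Rent'(t)=D\sum_{i,j,\by}(-1)^{|\by|}\big[\bar u_{ij}(1,\by)-\bar u_{ij}(0,\by)\big]
=D\sum_{i,j,\by}(-1)^{|\by|}\int_0^1\bar x_{ij}(z,\by)\,dz.
\]
On the edge $(i,\by)$, it is efficient to serve $i$ exactly when $\by=\mathbf0$. Let $\Delta_{ij}(z,\by)=|\bar x_{ij}(z,\by)-\1(\by=\mathbf 0)|\le1$. There are $2^{n-1}$ vectors $\by$, so
\begin{equation}\label{eq:deriv}
\Rent'(t)\ge D\Big[nm-nm\,2^n\eta-\sum_{i,j,\by}\int_\eta^{1-\eta}\Delta_{ij}(z,\by)\,dz\Big].
\end{equation}
Suppose column $j$ lies on the edge $(i,\by)$. If $\by=\mathbf0$, then $\ell_j=z(1-x_{ij})$. If $\by\ne\mathbf0$, then (AC) gives $\ell_j\ge(1-z)x_{ij}$. In both cases the expectation of $\ell_j$ over the other columns is at least $z(1-z)\Delta_{ij}(z,\by)$. The edges are disjoint, and $\pi_t$ agrees with $\pi_0$ on them. Therefore
\[
\Loss(t)\ge\gamma\sum_{i,j,\by}\int_\eta^{1-\eta}\Delta_{ij}(z,\by)\,dz.
\]
Substitute this into \eqref{eq:deriv}, integrate over $t\in[0,1]$, and use $\Rent(0)\ge0$.
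\end{proof}

Let $\nu_\eta$ be the distribution on $[\eta,1-\eta]$ with density $1/(\Lambda z(1-z))$, where $\Lambda=2\ln\frac{1-\eta}{\eta}$.

\begin{proposition}\label{prop:A}
Let $n\ge2$, $m\ge1$, $\varepsilon\in(0,1)$ and $\eta\in(0,1/2)$. Every $M\in\mathcal M$ satisfies
\begin{equation}\label{eq:tradeoff}
\sup_{\cF_{\rm iid}}\Rent+\frac{n\Lambda2^{1-n}}{\varepsilon}\,\sup_{\cF_{\rm iid}}\Loss\ \ge\ (1-\varepsilon)^n(1-2^n\eta)\,A_{n,m}.
\end{equation}
Consequently $\RFB\ge\max\{c_1,\,1-7n^{3/2}2^{-n/2}\}\,A_{n,m}$ for an absolute constant $c_1>0$.
\end{proposition}

\begin{proof}
\textbf{Step 1 (Two priors with matching moments).}
Let $\mu_0$ be the law of $q=\sin^2\theta$ when $\theta$ is uniform on $\{k\pi/n:0\le k<n\}$. Define $\mu_1$ likewise from $\{(k+\frac12)\pi/n:0\le k<n\}$.

A polynomial in $q$ of degree at most $n-1$ is a linear combination of $\cos2l\theta$ for $0\le l\le n-1$. For $1\le l\le n-1$, this cosine averages to zero on both grids and on $[0,\pi]$. So $\mu_0$, $\mu_1$ and the arcsine law give every such polynomial the same mean. The arcsine density is $1/(\pi\sqrt{q(1-q)})\ge2/\pi$, and $\binom{n-1}k\le2^{n-2}$. Hence, for $0\le k\le n-1$,
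\begin{equation}\label{eq:arcsine}
\int q^k(1-q)^{n-1-k}d\mu_0\ge\frac{2}{\pi n\binom{n-1}k}\ge\frac{2^{1-n}}n.
\end{equation}
Next, $\sin^2(n\theta)$ equals $0$ on the first grid and $1$ on the second. The polynomials $q^k(1-q)^{n-k}$ and $(-1)^{k-1}q(1-q)^{n-1}$ have the same leading coefficient. So \eqref{eq:cheb} gives, for $0\le k\le n$,
\begin{equation}\label{eq:gap}
\int q^k(1-q)^{n-k}\,d(\mu_1-\mu_0)=(-1)^{k-1}4^{1-n}.
\end{equation}

\textbf{Step 2 (Nature's randomization).}
Define
\[
F^q=(1-\varepsilon)\big[(1-q)\delta_0+q\delta_1\big]+\varepsilon\nu_\eta,\qquad
\pi_t=\int(F^q)^{\otimes n}\,d\mu_t(q),
\]
where $\mu_t=(1-t)\mu_0+t\mu_1$. In the expansion of $(F^q)^{\otimes n}$, every term containing a factor $\nu_\eta$ has degree at most $n-1$ in $q$. Its integral does not depend on $t$. The other terms are supported on the vertices. By \eqref{eq:gap} and \eqref{eq:arcsine}, Lemma~\ref{lem:cube} applies with
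\[
D=(1-\varepsilon)^n4^{1-n},\qquad
\gamma=\frac{\varepsilon(1-\varepsilon)^{n-1}2^{1-n}}{n\Lambda},\qquad
\frac D\gamma\le\frac{n\Lambda2^{1-n}}\varepsilon.
\]
Independent columns of law $\pi_t$ arise by drawing $q_1,\dots,q_m$ independently from $\mu_t$ and setting $F_j=F^{q_j}$. Thus $\Rent(t)$ and $\Loss(t)$ are averages over members of $\cF_{\rm iid}$. This proves \eqref{eq:tradeoff}.

\textbf{Step 3 (Choice of parameters).}
Take $\eta=4^{-n}$ and $\varepsilon=\sqrt n\,2^{-n/2}<1$, and let $\tau=n\varepsilon$. Then $\Lambda\le2.8n$, so the multiplier in \eqref{eq:tradeoff} is at most $5.6\tau$. By \eqref{eq:split}, each supremum in \eqref{eq:tradeoff} is at most the worst-case regret of $M$. Hence
\[
\RFB\ge\frac{(1-\varepsilon)^n(1-2^{-n})}{1+5.6\tau}\,A_{n,m}.
\]
The fraction is at least $1-7\tau$, because $2^{-n}\le0.4\tau$. It is positive for each $n$ and tends to one, so it is bounded below by a positive absolute constant.
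\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:fixed}}

The remaining lower bounds come from the randomness of each buyer's own values. They are proved in Appendix~\ref{app:B}.

\begin{proposition}\label{prop:B}
For $\cF_{\rm iid}$ and $n\ge2$, the following hold.
\begin{enumerate}
\item[(a)] For every $m\ge1$, $\RSB\ge m\,e^{-2-m/n}$.
\item[(b)] As $m/n\to\infty$, uniformly in $n$, $\RSB\ge(1-o(1))\sqrt{(1-1/n)^n\,nm\ln(m/n)}$.
\item[(c)] For $m<n$, $\RFB\ge m\,\big(R_n^*-2(m/n)^{1/3}\big)$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We drop the subscripts of $A$, $B$ and $\bar B$.

\textbf{Step 1 (Uniform bounds).}
If $m\ge n$, both $\sqrt{nm\ln(m/n)}$ and $\sqrt{nm}$ are at most $B$, so $\bar B\le7B$. If $m<n$, selling nothing has regret at most $m\le7B$. In either case,
\[
\RFB\le A+7B,\qquad\Gamma_{n,m}\le7B.
\]
Use Proposition~\ref{prop:B}(b) when $m/n$ exceeds a large absolute constant, and part (a) otherwise. This gives $\RSB\ge c_2B$ for an absolute $c_2>0$. By Proposition~\ref{prop:A} and \eqref{eq:sandwich},
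\[
c_1A\le\RSB+7B\le(1+7/c_2)\,\RSB.
\]
The two lower bounds together give $\RSB\ge c(A+B)$.

\textbf{Step 2 (Location of the threshold).}
Suppose $n\to\infty$ and $m/n\to\infty$, and let $y=m/16^n$. Then
\[
\frac{A^2}{nm\ln(m/n)}=\frac{16ny}{\ln(m/n)}.
\]
For $y\ge1$ this ratio is at least $16y/\ln(16y)$, so it diverges when $y\to\infty$. The ratio is at most $16n^24^{-n}/\ln(m/n)$ if $m\le n4^n$, and at most $16y/\ln4$ otherwise. So it tends to zero when $y\to0$.

\textbf{Step 3 (Leading constants).}
In case (i), separate auctions give $\RFB\le mR_n^*$, and Proposition~\ref{prop:B}(c) matches this bound. In case (ii), Step 2 and $C_n\to e^{-1/2}$ give $A+\bar B\sim\sqrt{nm\ln(m/n)/e}$. Corollary~\ref{cor:upper} and Proposition~\ref{prop:B}(b) then match. In case (iii), $\bar B=o(A)$. Proposition~\ref{prop:A}, Corollary~\ref{cor:upper} and \eqref{eq:sandwich} give
\[
(1-o(1))A-\bar B\le\RSB\le\RFB\le A+\bar B.\qedhere
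\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The seller can sell two groups of items through separate mechanisms, so $\RFB$ is subadditive in $m$. Hence $\RFB/m$ converges. Since $\Gamma_{n,m}=o(m)$, the two benchmarks give the same limits. Corollary~\ref{cor:upper} and Proposition~\ref{prop:A} give the bounds on $\rho_n$.

For an asymptotically efficient sequence, divide \eqref{eq:tradeoff} by $m$. Let $m\to\infty$, and then let $\varepsilon,\eta\to0$. The lower limit of the worst-case regret per item is at least $n4^{1-n}$. By Corollary~\ref{cor:upper}, the Chebyshev auction is asymptotically efficient and attains this value.
\end{proof}

\section{Minimax Regret under Families with Dependent Buyers}\label{sec:dep}

We keep the columns independent and allow dependence within each one. In $\cF_{\rm mix}$, each column is a mixture of i.i.d.\ laws. In $\cF_{\rm aff}$, each is exchangeable and affiliated \citep{MW82}. In $\cF_{\rm exc}$, each is exchangeable. In $\cF_{\rm all}$, each is arbitrary. We use the standard fact that a law is affiliated if it has a log-supermodular density with respect to a product measure \citep{KR80}.

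\begin{theorem}\label{thm:dep}
Fix $n\ge2$. For each of the four classes, $\RFB(\cF)/m$ and $\RSB(\cF)/m$ have a common limit $\rho_n(\cF)$ as $m\to\infty$. These limits satisfy
\[
\rho_n(\cF_{\rm mix})=\rho_n,\qquad
\frac{2^{-n}}{64n}\le\rho_n(\cF_{\rm aff})\le\rho_n(\cF_{\rm exc})\le n2^{1-n},\qquad
\rho_n(\cF_{\rm all})=\frac1e.
\]
\end{theorem}

The rates reflect how far Nature can move in the direction $\chi$ without leaving the class. Mixtures allow a step of order $4^{-n}$. Affiliation allows a step of order $2^{-n}/n$.

\begin{proof}
The first-best limits exist by subadditivity. For exchangeable columns, $\E s_{ij}\le1/n$. Proposition~\ref{prop:fee} with $f_{ij}=\E s_{ij}$ and $\alpha=\kappa=1$ gives $\Gamma_{n,m}(\cF_{\rm exc})=o(m)$. So the two benchmarks have the same limit for the first three classes.

\textbf{Mixtures.}
Every member of $\cF_{\rm mix}$ is a mixture of members of $\cF_{\rm iid}$, and first-best regret is linear in $\bF$. Hence $\RFB(\cF_{\rm mix})=\RFB(\cF_{\rm iid})$.

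\textbf{Exchangeable values.}
Let $o_l=2^{1-n}\binom nl\1(l\text{ odd})$, so that $\sum_lo_l=1$. Set $e_{-1}=e_0=0$ and $e_k=(-1)^{k-1}\sum_{l>k}o_l$ for $1\le k\le n$. Then $e_{k-1}+e_k=\1(k=1)-o_k$ for $0\le k\le n$. Use \eqref{eq:fee} with $a_k=e_k/\binom{n-1}k$.

The sum $\sum_i(s_{ij}-f_{ij})$ is an integral over $t\in[0,1]$. If exactly $k$ of the $n$ values exceed $t$, the integrand is
\[
\1(k=1)-ka_{k-1}-(n-k)a_k=\1(k=1)-\frac{n(e_{k-1}+e_k)}{\binom nk}=n2^{1-n}\,\1(k\text{ odd}),
\]
where $a_{-1}=a_n=0$. By exchangeability, $0\le\beta_j\le2^{1-n}$. Proposition~\ref{prop:fee} with $\alpha=\kappa=1$ gives regret at most $n2^{1-n}m+o(m)$.

\textbf{Affiliated values.}
Take $\eta=2^{-n-1}$ and $\zeta=(1-1/n)/2$, and let $H=\zeta(\delta_0+\delta_1)+\nu_\eta/n$. Define $\phi(0)=-1$, $\phi(1)=1$, and $\phi=0$ on $(0,1)$. Let $\pi_0$ have density
\[
g(v_1,\dots,v_n)=\frac1Z\exp\Big(\frac1{2n}\sum_{i<k}\phi(v_i)\phi(v_k)\Big)
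\]
with respect to $H^{\otimes n}$, where $Z$ is the normalizing constant. With $S=\sum_i\phi(v_i)$, the exponent lies between $-1/4$ and $S^2/(4n)$. Under $H^{\otimes n}$ we have $\E e^{yS}\le e^{ny^2/2}$ for all real $y$. For an independent standard normal variable $X$, it follows that
\[
Z\le\E e^{S^2/(4n)}=\E e^{XS/\sqrt{2n}}\le\E e^{X^2/4}=\sqrt2.
\]
Hence $g\ge e^{-1/4}/\sqrt2>1/2$.

Let $D=\zeta^n/(8n)$ and $\pi_t=\pi_0+tD\chi$. The density of $\pi_t$ differs from $g$ only at the vertices, and there by at most $1/(8n)$. So it is positive, and its logarithm differs from $\ln g$ by at most $1/(2n)$.

View these densities as functions of $(\phi(v_i))_i\in\{-1,0,1\}^n$. On each unit square of this grid, $\ln g$ has mixed second difference $1/(2n)$. At most one corner of such a square lies in $\{-1,1\}^n$. The mixed second differences therefore stay nonnegative after the perturbation. Since $\phi$ is nondecreasing, each $\pi_t$ has a symmetric log-supermodular density. It is thus exchangeable and affiliated.

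Lemma~\ref{lem:cube} applies with $\gamma=\zeta^{n-1}/(2n\Lambda)$. Here $1+D/\gamma\le1+\Lambda/8\le n$, $nD\ge2^{-n}/32$, and $2^n\eta=1/2$. By \eqref{eq:split}, every mechanism has worst-case first-best regret at least $m2^{-n}/(64n)$.

\textbf{All distributions.}
Separate auctions guarantee regret at most $m/e$. For the converse, let buyer 1 value every item at $z$, and let all other values be zero. This is a point mass, so both benchmarks equal $mz$. Draw $z$ with $\Pr(z>t)=\min\{1,1/(et)\}$ for $t<1$, so that $\E z=2/e$. Buyer 1 faces a one-dimensional mechanism with allocation $\sum_jx_{1j}\in[0,m]$. By \eqref{eq:er} in Appendix~\ref{app:B}, his expected payment is at most $m/e$. The others pay at most zero. So the regret is at least $m/e$.
\end{proof}

\section{Mechanisms and Performance: General Insights}

This section returns to $\cF_{\rm iid}$.

\subsection{Comparison with Alternative Mechanisms}

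Table~\ref{tab:compare} compares three approaches in the many-item limit. A mechanism that never serves one designated buyer loses the items that only he wants. If each value is $1$ with probability $1/n$ and $0$ otherwise, this costs $\kappa_n/n$ per item.

\begin{table}[h!]
\centering
\begin{tabular}{c|c|c|c}
$n$ & best separate auctions & one buyer set aside (lower bound) & Chebyshev auction\\\hline
2 & 0.3238 & 0.2500 & 0.5000\\
3 & 0.3093 & 0.1481 & 0.1875\\
4 & 0.3021 & 0.1055 & 0.0625\\
5 & 0.2979 & 0.0819 & 0.0195\\
10 & 0.2896 & 0.0387 & 0.000038
\end{tabular}
\caption{Worst-case first-best regret per item as $m\to\infty$. The values for separate auctions are from \citet{ABB22}.}
\label{tab:compare}
\end{table}

The Chebyshev auction beats both alternatives from four buyers on. With two buyers its fees are zero and it is not optimal, so the efficiency restriction in the last claim of Theorem~\ref{thm:fixed} cannot be dropped.

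\subsection{Approximation Ratios}

Fix one of the two benchmarks. Let $\lambda_n$ be the supremum of the $\lambda\in[0,1]$ for which some sequence of mechanisms earns at least $\lambda$ times the benchmark minus $o(m)$, uniformly over $\cF_{\rm iid}$.

\begin{proposition}\label{prop:ratio}
For either benchmark, $1-\lambda_n\sim n4^{1-n}$ as $n\to\infty$. Entry-fee auctions attain this rate.
\end{proposition}

The proof, in Appendix~\ref{app:ratio}, changes the weights so that the bias on each item is a small fraction of that item's surplus.

\subsection{On the Value of Competition and of the Prior}

The two terms in Theorem~\ref{thm:main} move in opposite directions as $n$ grows. More buyers reduce the bias of the fee. They also leave each buyer with fewer items, which weakens the law of large numbers. Indeed, $A_{n,m}$ decreases in $n$ and $B_{n,m}$ is nondecreasing. At $n=\lceil\log_{16}m\rceil$ both have order $\sqrt m\ln m$. Under either benchmark, the smallest minimax regret over $n\ge2$ is therefore $\Theta(\sqrt m\ln m)$ as $m\to\infty$.

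The threshold $16^n$ also marks when knowledge of the prior improves the first-best guarantee. With one item it never does, because \citet{ABB22} find a saddle point. In regime (ii) it does not help to first order: Corollary~\ref{cor:upper} and the remark ending Appendix~\ref{app:B} give $\Gamma_{n,m}\sim\RFB$. In regime (iii), $\Gamma_{n,m}=o(\RFB)$, so almost all regret is due to the unknown prior.

\section{Conclusion}

For i.i.d.\ additive buyers with bounded, independent item values, we have found the order of the minimax regret for every $n\ge2$ and $m\ge1$ under both standard benchmarks. With many items, the regret per item falls exponentially in the number of buyers. Second-price auctions with explicit entry fees attain the leading constant as $n\to\infty$ in regimes (ii) and (iii).

Several questions remain open. We do not know $\rho_n$ exactly for any fixed $n\ge2$, nor the leading constants when $m$ is comparable to $n$ or to $16^n$. The exact second-best value for a single item is still unknown. Our bounds for affiliated and exchangeable values differ by a factor of order $n^2$.

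{\small
\begin{thebibliography}{99}
\bibitem[Anunrojwong(2026)]{A26} J. Anunrojwong. Robust multi-unit auctions. arXiv:2612.43099, 2026.
\bibitem[Anunrojwong et~al.(2022)]{ABB22} J. Anunrojwong, S. Balseiro, and O. Besbes. On the robustness of second-price auctions in prior-independent mechanism design. arXiv:2204.10478, 2022.
\bibitem[Anunrojwong et~al.(2023)]{ABB23} J. Anunrojwong, S. Balseiro, and O. Besbes. Robust auction design with support information. arXiv:2305.09065, 2023.
\bibitem[Armstrong(1999)]{Armstrong99} M. Armstrong. Price discrimination by a many-product firm. \emph{Review of Economic Studies}, 1999.
\bibitem[Bachrach et~al.(2026)]{BCTYZ26} N. Bachrach, Y.-C. Chen, I. Talgam-Cohen, X. Yang, and W. Zhang. Revenue guarantee equivalence between dominant-strategy and Bayesian mechanisms. arXiv:2610.29208, 2026.
\bibitem[Bakos and Brynjolfsson(1999)]{BB99} Y. Bakos and E. Brynjolfsson. Bundling information goods: Pricing, profits, and efficiency. \emph{Management Science}, 1999.
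\bibitem[Bergemann and Schlag(2008)]{BS08} D. Bergemann and K. Schlag. Pricing without priors. \emph{Journal of the European Economic Association}, 2008.
\bibitem[Boucheron et~al.(2013)]{BLM13} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Cai and Saxena(2021)]{CS21} L. Cai and R. Saxena. 99\% revenue with constant enhanced competition. arXiv:2105.08292, 2021.
\bibitem[Cai et~al.(2016)]{CDW16} Y. Cai, N. Devanur, and S. M. Weinberg. A duality based unified approach to Bayesian mechanism design. \emph{STOC}, 2016.
\bibitem[Carroll(2017)]{Carroll17} G. Carroll. Robustness and separation in multidimensional screening. \emph{Econometrica}, 2017.
\bibitem[Feldman et~al.(2018)]{FFR18} M. Feldman, O. Friedler, and A. Rubinstein. 99\% revenue via enhanced competition. \emph{EC}, 2018.
\bibitem[Frick et~al.(2024)]{FII24} M. Frick, R. Iijima, and Y. Ishii. Multidimensional screening with rich consumer data. Working paper, 2024.
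\bibitem[Goldner and Karlin(2016)]{GK16} K. Goldner and A. Karlin. A prior-independent revenue-maximizing auction for multiple additive bidders. \emph{WINE}, 2016.
\bibitem[Guo and Conitzer(2009)]{GC09} M. Guo and V. Conitzer. Worst-case optimal redistribution of VCG payments in multi-unit auctions. \emph{Games and Economic Behavior}, 2009.
\bibitem[Karlin and Rinott(1980)]{KR80} S. Karlin and Y. Rinott. Classes of orderings of measures and related correlation inequalities, I. \emph{Journal of Multivariate Analysis}, 1980.
\bibitem[Karlin and Shapley(1953)]{KS53} S. Karlin and L. Shapley. \emph{Geometry of Moment Spaces}. Memoirs of the AMS, 1953.
\bibitem[Ko\c{c}yi\u{g}it et~al.(2024)]{KKR24} \c{C}. Ko\c{c}yi\u{g}it, D. Kuhn, and N. Rujeerapaiboon. Regret minimization and separation in multi-bidder, multi-item auctions. \emph{INFORMS Journal on Computing}, 2024.
\bibitem[Lepski et~al.(1999)]{LNS99} O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 1999.
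\bibitem[Milgrom and Weber(1982)]{MW82} P. Milgrom and R. Weber. A theory of auctions and competitive bidding. \emph{Econometrica}, 1982.
\bibitem[Moulin(2009)]{Moulin09} H. Moulin. Almost budget-balanced VCG mechanisms to assign multiple objects. \emph{Journal of Economic Theory}, 2009.
\bibitem[Myerson(1981)]{Myerson81} R. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 1981.
\bibitem[Orlitsky et~al.(2016)]{OSW16} A. Orlitsky, A. T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. \emph{PNAS}, 2016.
\bibitem[Szeg\H{o}(1975)]{Szego75} G. Szeg\H{o}. \emph{Orthogonal Polynomials}. AMS, fourth edition, 1975.
\bibitem[Walker(1980)]{Walker80} M. Walker. On the nonexistence of a dominant strategy mechanism for making optimal public decisions. \emph{Econometrica}, 1980.
\bibitem[Wilson(1987)]{Wilson87} R. Wilson. Game-theoretic analyses of trading processes. In \emph{Advances in Economic Theory: Fifth World Congress}, 1987.
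\bibitem[Wu and Yang(2019)]{WY19} Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics}, 2019.
\bibitem[Yao(2015)]{Yao15} A. C.-C. Yao. An $n$-to-1 bidder reduction for multi-item auctions and its applications. \emph{SODA}, 2015.
\bibitem[Zhang(2022)]{Zhang22} W. Zhang. Auctioning multiple goods without priors. arXiv:2204.13726, 2022.
\end{thebibliography}
}

\appendix

\section{Proof of Proposition~\ref{prop:B}}\label{app:B}

We need two facts about a single buyer. For the first, let $0<r\le\xi<1$, and let $z\in[0,1]$ satisfy $\Pr(z>t)=r/\max\{t,\xi\}$ for $0\le t<1$. This law has an atom $r$ at one, density $r/t^2$ on $[\xi,1)$, and its remaining mass at zero. For every bounded measurable $x\ge0$,
\begin{equation}\label{eq:er}
\E\Big[z\,x(z)-\int_0^zx(t)\,dt\Big]=r\,x(1)-\frac r\xi\int_0^\xi x(t)\,dt\le r\,x(1).
\end{equation}
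The second fact concerns many items.

\begin{lemma}\label{lem:one}
Fix $\varepsilon\in(0,1/3)$ and let $G=(1-\varepsilon)\delta_1+\varepsilon\,\mathrm{Unif}[0,1]$. There is $k_0=k_0(\varepsilon)$ with the following property. Let $p_0\le1/2$ and $k:=Np_0\ge k_0$. Let $z_1,\dots,z_N$ be i.i.d.\ with law $(1-p_0)\delta_0+p_0G$. If $u\ge0$ is a bounded convex function on $[0,1]^N$ with a measurable subgradient $x$ taking values in $[0,1]^N$, then
\[
\E\Big[u+\sum_jz_j(1-x_j)\Big]\ge(1-3\varepsilon)\sqrt{(1-p_0)\,k\ln k}.
\]
\end{lemma}

\begin{proof}
Write $\E_p$ and $\Pr_p$ when $p$ replaces $p_0$. Let $K$ count the positive values, and let $Y=\sum_jz_j(1-x_j)\le K$. We may assume $\E_{p_0}Y\le\sqrt{k\ln k}$, since otherwise the claim holds. Put
\[
h=\frac{1-\varepsilon}N\sqrt{(1-p_0)\,k\ln k},
\]
and consider $p\in[p_0-h,p_0]$. All asymptotic estimates below hold as $k\to\infty$, uniformly in $p_0$, $p$, $u$ and $x$. In particular, $p/p_0\to1$.

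\textbf{Step 1 (The allocation stays nearly efficient at $p$).}
The log-likelihood ratio of $\Pr_p$ to $\Pr_{p_0}$ is
\[
T=K\ln\frac p{p_0}+(N-K)\ln\frac{1-p}{1-p_0}.
\]
For $y\in[p,p_0]$ we have $1/(y(1-y))\le1/(p(1-p_0))$. Taylor's theorem therefore gives
\[
\E_pT\le\frac{Nh^2}{2p(1-p_0)}=(1+o(1))\frac{(1-\varepsilon)^2}2\ln k,\qquad
\operatorname{Var}_pT\le\frac{Nh^2}{p(1-p_0)^2}=O(\ln k).
\]
By Chebyshev's inequality, the event $\mathcal E=\{T>\frac{1-\varepsilon}2\ln k\}$ has $\Pr_p(\mathcal E)=o(1)$. Change measure outside $\mathcal E$ and apply Cauchy--Schwarz on $\mathcal E$:
\[
\E_pY\le k^{(1-\varepsilon)/2}\,\E_{p_0}Y+\sqrt{\E_pK^2\cdot{\textstyle\Pr_p}(\mathcal E)}=o(k).
\]

\textbf{Step 2 (Utility grows with $p$).}
Let $\bar x_j(t)$ be the $\Pr_p$-expectation of $x_j$ with $z_j$ fixed at $t$, and let $b_j=\int_0^1(1-\bar x_j(t))\,dt$. Since $0\le\bar x_j\le1$, we have $\int_0^1t(1-\bar x_j(t))\,dt\ge b_j^2/2$. Thus $\E_pY\ge\frac{p\varepsilon}2\sum_jb_j^2$. Step 1 gives $\sum_jb_j^2=o(N)$, and hence $\sum_jb_j=o(N)$. By the envelope formula,
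\[
\frac d{dp}\E_pu=\sum_j\int_0^1G\big((t,1]\big)\,\bar x_j(t)\,dt\ge(1-\varepsilon)(1-o(1))N.
\]
Integrate over $[p_0-h,p_0]$ and use $u\ge0$. This yields
\[
\E_{p_0}u\ge(1-o(1))(1-\varepsilon)^2\sqrt{(1-p_0)k\ln k},
\]
which proves the claim for large $k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:B}]
\textbf{A reduction for (a) and (b).}
Let $G$ be a distribution on $(0,1]$. Nature draws $z_1,\dots,z_m$ independently from $G$ and sets $F_j=(1-\frac1n)\delta_0+\frac1n\delta_{z_j}$. A seller who knows these distributions extracts the full surplus by posting the prices $z_j$. So $\OPT=W$ for each draw. The worst-case second-best regret is therefore at least the average of \eqref{eq:split} over Nature's draws.

Let $J_i$ be the set of items that every rival of $i$ values at zero. If $j\in J_i$ and $v_{ij}>0$, then $\ell_j=v_{ij}(1-x_{ij})$, and this holds for at most one $i$ per item. The regret is thus at least
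\begin{equation}\label{eq:lone}
\sum_i\E\Big[u_i+\sum_{j\in J_i}v_{ij}(1-x_{ij})\Big].
\end{equation}
Condition on $\bv_{-i}$ and on $(v_{ij})_{j\notin J_i}$. The event $j\in J_i$ is independent of $z_j$. So the remaining values are i.i.d.\ with law $(1-\frac1n)\delta_0+\frac1nG$. As a function of these values, $u_i$ is nonnegative and convex with subgradient $(x_{ij})_{j\in J_i}$. The size $N=|J_i|$ is binomial with parameters $m$ and $\kappa_n$.

\textbf{Part (a).}
Take $G$ to be the law in \eqref{eq:er} with $r=\xi=1/e$. Its mean is $2/e$. Buyer $i$ has exactly one positive value in $J_i$ with probability $m\frac{\kappa_n}n(1-\frac{\kappa_n}n)^{m-1}$. On this event, condition also on which item it is. By \eqref{eq:env} and \eqref{eq:er}, the bracket in \eqref{eq:lone} has conditional mean at least $2/e-1/e$. Hence
\[
\RSB\ge\frac{m\kappa_n}e\Big(1-\frac{\kappa_n}n\Big)^{m-1}\ge m\,e^{-2-m/n}.
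\]

\textbf{Part (b).}
Take $G$ from Lemma~\ref{lem:one} and $p_0=1/n$. As $m/n\to\infty$, the event $N\ge(1-\varepsilon)\kappa_nm$ has probability $1-o(1)$, uniformly in $n$. On this event, $k=N/n\to\infty$ and $\ln k\sim\ln(m/n)$. By the lemma, \eqref{eq:lone} is at least
\[
(1-o(1))(1-3\varepsilon)\,n\sqrt{\Big(1-\frac1n\Big)(1-\varepsilon)\,\kappa_n\frac mn\ln\frac mn}.
\]
Since $\varepsilon$ is arbitrary, (b) follows.

\textbf{Part (c).}
Let $r=r_n$ and $\xi=(m/n)^{1/3}$, so that $r<\xi<1$. Draw all values independently from the law in \eqref{eq:er}. This is the distribution in \eqref{eq:abb} with values below $\xi$ replaced by zero. Therefore
\[
W\ge m\big(R_n^*+1-(1-r)^n-\xi\big).
\]
Let $K_i$ count buyer $i$'s positive values. We bound his payment in three cases.
\begin{itemize}
\item If $K_i=0$, then $p_i\le0$.
\item If $K_i\ge2$, then $p_i\le K_i\le K_i(K_i-1)$. This case contributes at most $n(mr/\xi)^2\le m\xi$ to total expected revenue.
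\item If $j$ is his only positive item, then (IR), \eqref{eq:env} and \eqref{eq:er} bound the contribution to his expected payment by $\E[x_{ij}\1(v_{ij}=1)]$. By (AC), these terms sum over $i$ to at most $1-(1-r)^n$.
\end{itemize}
So $\Rev\le m(1-(1-r)^n+\xi)$, and (c) follows.
\end{proof}

\paragraph{Remark.}
Under the single distribution with $F_j=(1-\frac1n)\delta_0+\frac1nG$ for all $j$, the set $J_i$ and the conditional law of buyer $i$'s values on it are the same as above. The proof of (b) therefore gives the same lower bound for $\Gamma_{n,m}$.

\section{Proof of Proposition~\ref{prop:ratio}}\label{app:ratio}

Both benchmarks are at most $m$, so a ratio $\lambda$ implies regret at most $(1-\lambda)m+o(m)$. Hence $1-\lambda_n\ge\rho_n$, and $\rho_n\sim n4^{1-n}$ by Theorem~\ref{thm:fixed}.

For the converse we use the Fej\'er--Riesz theorem \citep[Section 1.2]{Szego75}. A nonzero, nonnegative cosine polynomial is the squared modulus, on the unit circle, of a real polynomial of the same degree with no zeros in the open disk. Thus there is such a polynomial $h(y)=\sum_{k=0}^{n-1}h_ky^k$ with
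\[
|h(e^{2\mathrm i\theta})|^2=1-\cos^{2n-2}\theta.
\]
Jensen's formula gives
\[
\ln h_0^2=\frac1\pi\int_0^\pi\ln\big(1-\cos^{2n-2}\theta\big)\,d\theta.
\]
The integrand lies between $\ln\sin^2\theta$ and $0$, and it tends to zero almost everywhere. By dominated convergence, $h_0^2\to1$ as $n\to\infty$.

Following the Bernstein--Szeg\H{o} construction, set
\[
\psi(\theta)=\operatorname{Im}\big(e^{\mathrm in\theta}h(e^{-2\mathrm i\theta})\big)=\sum_{k=0}^{n-1}h_k\sin\big((n-2k)\theta\big).
\]
Then $\psi^2/h_0^2-\sin^2(n\theta)$ is a linear combination of $\cos2l\theta$ with $0\le l\le n-1$. It is therefore a polynomial of degree at most $n-1$ in $q=\sin^2\theta$. In view of \eqref{eq:cheb}, there are weights $\tilde a$, depending only on $n$, such that
\[
0\le q(1-q)^{n-1}-P_{\tilde a}(q)=\frac{4^{1-n}}{h_0^2}\,\psi(\theta)^2\le\frac{4^{1-n}}{h_0^2}\big(1-(1-q)^n\big).
\]
Since $W=\sum_j\int_0^1\big(1-(1-q_j(t))^n\big)dt$, these weights give $\beta_j\ge0$ and $n\sum_j\beta_j\le n4^{1-n}W/h_0^2$. Apply Proposition~\ref{prop:fee} with $\kappa=\kappa_n$ and a sufficiently large $\alpha$ depending only on $n$. Uniformly over $\cF_{\rm iid}$,
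\[
\Rev\ge\Big(1-\frac{n4^{1-n}}{h_0^2}\Big)W-O_n\big(\sqrt{m\ln m}\big).
\]
Since $W\ge\OPT$, this gives $1-\lambda_n\le(1+o(1))\,n4^{1-n}$ for both benchmarks. \qed

\end{document}
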